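# When Is On-Average Pessimism Scalable?

Claude

*Autonomous unpublished manuscript*

## The Computational Complexity of Provable Offline Alignment

### Abstract

Offline alignment methods based on on-average pessimism learn from data that covers only one good policy, and they replace confidence intervals by the training of an adversarial critic. We ask when their guarantee can be attained in polynomial time. Unless NP = RP, it cannot be attained even for a $d$-dimensional linear reward clipped to $[-1,1]$, or for one tanh neuron. With five responses per prompt, a known reference policy, and an optimal policy whose coverage coefficient is at most 9, no polynomial-time algorithm improves on the reference policy by a constant. Yet $O(d)$ comparisons suffice statistically, and both reward learning and pointwise pessimism take polynomial time. We then classify all neurons with a monotone piecewise-linear link. The on-average guarantee is tractable exactly when the link is convex. Its mean-square version is tractable exactly when the link never becomes flat after rising. Finally, for arbitrary reward classes, we show that every efficient provable alignment method that accepts response costs yields an efficient on-average pessimistic critic, and conversely.

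## 1 Introduction

A language model aligned on a fixed preference dataset can exploit errors of its reward model on responses that the data does not cover. The standard remedy is pessimism. A pessimistic learner competes with any covered policy, however poorly the other policies are covered. For language models it matters that coverage be measured through the reward class, because density ratios between two models can be exponential in the response length.

Ji, Kulkarni, Wang and Xie (2024) asked whether such a guarantee is compatible with scalable computation. They regard pointwise lower confidence bounds as the computational obstacle. Their algorithm, Self-Play with Adversarial Critic (SPAC), needs only a reward estimate that is pessimistic *on average* under the current policy. It obtains this estimate by minimizing a preference loss plus the value of that policy, and its analysis assumes that the minimization is exact.

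This leaves the computational question open. Some assumption is unavoidable, since fitting a rich reward model may itself be hard. The real issue is whether pessimism adds a difficulty of its own: *if rewards can be learned efficiently, can the single-policy guarantee be attained efficiently?* Hardness of one training objective would not settle this, because another method could use a surrogate loss, a larger model, or computation at inference time.

We answer the question negatively for all algorithms at once, and we locate the boundary for one-neuron rewards. For these rewards the expected order is reversed: pointwise pessimism is always tractable, while on-average pessimism often is not. Our contributions are the following.

(i) For clipped linear and tanh rewards, it is NP-hard to improve on the reference policy by any constant, even when the optimal policy has constant coverage (Theorem 1).

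(ii) For every monotone piecewise-linear link and each of three standard coverage coefficients, we either give a polynomial-time algorithm or prove NP-hardness (Theorem 2).

(iii) For every reward class and notion of coverage, alignment with response costs is polynomial-time equivalent to computing an on-average pessimistic critic (Theorem 3). Thus the self-play architecture of SPAC loses no generality, and all of the difficulty lies in the critic.

### Related Work

**Provable offline alignment.** Zhu et al. (2023) treat linear rewards. Zhan et al. (2024) treat general classes, with essentially the coefficient used by Ji et al. (2024). Liu et al. (2024) and Cen et al. (2024) turn pessimism into a regularized training objective. Huang et al. (2024) show that $\chi^2$-regularization suffices when the reference probabilities are available and coverage is measured by density ratios. For general classes, these results assume that the training problem can be solved.

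**Adversarial critics.** On-average pessimism comes from offline reinforcement learning (Xie et al., 2021; Cheng et al., 2022). Efficient algorithms are known under linear structure (Zanette et al., 2021; Xie et al., 2021; Zheng, 2026). Li et al. (2026) study policy optimization given a pessimistic critic as an oracle. Theorem 3 shows that such an oracle is also necessary.

**Computational lower bounds.** Golowich et al. (2024) and Foster et al. (2025) prove lower bounds for online exploration. The closest NP-hardness results concern testing the discrepancy between two distributions (Chandrasekaran et al., 2024) and evaluating a coverage coefficient for succinctly represented classes (Qin and Zhang, 2026). Neither rules out a learner that succeeds without computing these quantities. In classification, Kalai and Kanade (2021) and Klivans et al. (2026) relate learning under distribution shift to reliable learning, and so to the hardness of learning DNF formulas. There the learner must abstain or reject, and the training distribution is unknown.

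**Techniques.** Reductions from label cover are standard for *proper* learning (e.g., Guruswami and Raghavendra, 2009). We use the hardness theorem and the collision viewpoint of Dinur and Steurer (2014), together with the self-reduction argument of Selman (1979). Our algorithms use the matching loss of Auer et al. (1995); see also Kakade et al. (2011). Theorem 3 is an analogue of the equivalence of optimization and separation (Grötschel et al., 1981).

**Notation.** We write $\sigma(t)=1/(1+e^{-t})$ and $\mathrm{clip}(t)=\max\{-1,\min\{t,1\}\}$. The symbol $\mathbb E_\pi$ denotes expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$. We set $0/0=0$, and $a/0=\infty$ for $a>0$. Arithmetic and sampling are carried out to polynomially many bits, and we suppress the exponentially small errors.

## 2 Preliminaries

**Offline preference optimization.** Prompts are drawn from $\rho$, and the responses are $0,\dots,A-1$. The value of a policy is $J(\pi)=\mathbb E_\pi[r^\star]$. The dataset $\mathcal D$ consists of $n$ independent tuples $(x,y,y',o)$. Here $x\sim\rho$, the responses $y,y'$ are independent draws from $\pi_{\rm ref}(\cdot\mid x)$, and the bit $o$ equals 1 with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$.

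**One-neuron rewards.** A *link* is a nondecreasing, 1-Lipschitz, polynomial-time computable function $g:\mathbb R\to\mathbb R$. A prompt lists, for each response, a rational offset $b(x,y)$ and feature vector $\phi(x,y)\in\mathbb Q^d$. These satisfy $|b|+\|\phi\|_1\le B$, where $B\ge1$. For $\theta\in\Theta=[0,1]^d$, let
$$t_\theta(x,y)=b(x,y)+\langle\theta,\phi(x,y)\rangle,\qquad f_\theta=g(t_\theta).$$
We call $t_\theta$ the *score*. Because offsets are allowed, any other box of parameters gives the same model.

**Assumption 1 (Realizability).** $r^\star=f_{\theta^\star}$ for some $\theta^\star\in\Theta$, and $|f_\theta|\le R$ for all $\theta\in\Theta$.

**Assumption 2 (Default response).** For every $x$, we have $\phi(x,0)=0$ and $\pi_{\rm ref}(0\mid x)\ge1/2$.

The default can be thought of as a refusal with known reward. It makes reward learning easy for every link (Lemma 4), which isolates the cost of pessimism. Our lower bounds hold in spite of it. We put $\kappa=1/\sigma'(2R)$.

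**Coverage.** Let $\Delta_\theta=r^\star-f_\theta$ and $\|\Delta\|^2=\mathbb E_{\pi_{\rm ref}}[\Delta^2]$. The *on-average*, *mean-square* and *pointwise* coefficients are
$$\mathfrak C_{\rm av}(\pi)=\sup_\theta\frac{|\mathbb E_\pi\Delta_\theta|}{\|\Delta_\theta\|},\qquad
\mathfrak C_{\rm ms}(\pi)=\sup_\theta\frac{(\mathbb E_\pi\Delta_\theta^2)^{1/2}}{\|\Delta_\theta\|},\qquad
\mathfrak C_{\rm pt}(\pi)=\Big(\mathbb E_\pi\sup_\theta\frac{\Delta_\theta^2}{\|\Delta_\theta\|^2}\Big)^{1/2}.$$
They satisfy $\mathfrak C_{\rm av}\le\mathfrak C_{\rm ms}\le\mathfrak C_{\rm pt}$. The second is the one-step form of the coefficient of Xie et al. (2021). The third measures the width of pointwise confidence intervals, as in Jin et al. (2021).

Ji et al. (2024) use
$$\mathfrak C(\pi)=\sup_\theta\frac{|\mathbb E_\pi\Delta_\theta-\mathbb E_{\pi_{\rm ref}}\Delta_\theta|}{\big(\mathbb E_{x\sim\rho,\ y,y'\sim\pi_{\rm ref}}(\Delta_\theta(x,y)-\Delta_\theta(x,y'))^2\big)^{1/2}}.$$
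This is equivalent to $\mathfrak C_{\rm av}$. Indeed, $\Delta_\theta(x,0)=0$, so by Cauchy–Schwarz the variance of $\Delta_\theta$ under $\pi_{\rm ref}(\cdot\mid x)$ is at least half its second moment. The denominator therefore lies between $\|\Delta_\theta\|$ and $\sqrt2\|\Delta_\theta\|$, which gives
$$\mathfrak C\le\mathfrak C_{\rm av}+1,\qquad \mathfrak C_{\rm av}\le\sqrt2\,\mathfrak C+1. \tag{1}$$

**Tractability.** An algorithm receives $\mathcal D$ and a test prompt, and returns a response. This defines a policy $\widehat\pi$, with no restriction on its form.

A coefficient $K$ is *tractable* for $g$ if, for each fixed $R$, some randomized algorithm given $d,A,B,C,\varepsilon$ guarantees
$$J(\pi)-\mathbb E J(\widehat\pi)\le\varepsilon\quad\text{for every }\pi\text{ with }K(\pi)\le C.$$
Its sample size and running time must be polynomial in $d,A,B,C,1/\varepsilon$ and the bit length of a prompt.

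We call $K$ *NP-hard* for $g$ if the existence of such an algorithm implies NP = RP, even when the algorithm is also given $\pi_{\rm ref}$ and the code of a sampler for $\rho$.

## 3 Pessimism by Convex Optimization

The preference likelihood need not be log-concave in $\theta$, so we use the matching loss. Let $\mu_x(t)=\sigma\big(g(t)-g(b(x,0))\big)$. For the $i$th data point, define
$$\mathcal E_i(\theta)=\mathbf 1[y_i'=0]\int_{b(x_i,y_i)}^{t_\theta(x_i,y_i)}(\mu_{x_i}(t)-o_i)\,dt,\qquad \mathcal E_{\mathcal D}=\frac1n\sum_{i=1}^n\mathcal E_i .$$
This loss is convex for every link. Its gradient is $\mathbf 1[y_i'=0](\mu_{x_i}(t_\theta)-o_i)\phi(x_i,y_i)$, which has norm at most $B$.

When $g$ is convex, the value of a policy is also convex in $\theta$. The game underlying SPAC can then be played with one subgradient step per sample.

> **Algorithm 1 (Self-play with a convex critic).** Set $\theta_1=0$. For $i=1,\dots,n$:
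> 1. Let $\pi_i(y\mid x)\propto\exp\big(\sum_{j<i}f_{\theta_j}(x,y)/\eta\big)$.
> 2. Obtain $\theta_{i+1}$ from $\theta_i$ by a projected subgradient step on $\sum_y\pi_i(y\mid x_i)f_\theta(x_i,y)+\lambda\mathcal E_i(\theta)$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_n$.

Pointwise pessimism does not need convexity of $g$. By monotonicity, the reward of a single response can be minimized by minimizing its score.

> **Algorithm 2 (Pointwise pessimism).** On a test prompt $x$:
> 1. For each $y$, find $\theta_{x,y}\in\Theta$ that minimizes the convex function $t_\theta(x,y)+\lambda\mathcal E_{\mathcal D}(\theta)$ to within $1/\lambda$.
> 2. Return a response $y$ that maximizes $f_{\theta_{x,y}}(x,y)$.

Neither algorithm uses the probabilities $\pi_{\rm ref}(y\mid x)$. The next section shows that together they solve every tractable case of our classification.

## 4 Theoretical Guarantees and Limits

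**Theorem 1 (Hardness).** *Let $g$ be $\mathrm{clip}$ or $\tanh$, and fix $\gamma\in(0,1/2)$. Consider the instances with $A=5$, $R=1$ and $\theta^\star\in\{0,1\}^d$ in which an optimal policy $\pi^\star$ satisfies*
$$\mathfrak C_{\rm ms}(\pi^\star)\le8,\qquad \mathfrak C(\pi^\star)\le 9,\qquad J(\pi^\star)\ge J(\pi_{\rm ref})+1-\gamma .$$
*Unless NP = RP, no algorithm running in time polynomial in $d$, $B$ and the prompt length achieves*
$$\mathbb EJ(\widehat\pi)\ge J(\pi_{\rm ref})+\gamma$$
*on all of them. This holds even if the algorithm is given $\pi_{\rm ref}$ and a sampler for $\rho$.*

These instances are statistically easy. The true reward lies in a class of size at most $2^d$, and $\mathfrak C$, $R$ and $\kappa$ are constants. With exact optimization, the bounds of Zhan et al. (2024) and Ji et al. (2024) give suboptimality $O(\sqrt{d/n})$.

For the classification, a piecewise-linear link has finitely many pieces with rational coefficients. It has a *plateau* if a piece of positive slope is followed by a piece of slope zero.

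**Theorem 2 (Classification).** *For every piecewise-linear link, the complexity of each coefficient is as follows.*

| Link | Examples | $\mathfrak C_{\rm pt}$ | $\mathfrak C_{\rm ms}$ | $\mathfrak C_{\rm av}$ and $\mathfrak C$ |
|---|---|---|---|---|
| convex | $t$, $\max\{t,-1\}$ | tractable | tractable | tractable |
| not convex, no plateau | $\min\{t,t/2\}$ | tractable | tractable | NP-hard |
| has a plateau | $\min\{t,1\}$, $\mathrm{clip}$ | tractable | NP-hard | NP-hard |

*In the last row, hardness holds even if the guarantee is required only against optimal policies.*

Thus clipping a linear reward from below preserves tractability, and clipping it from above destroys it.

Our last theorem drops the neuron model and Assumptions 1 and 2. Consider any family of instances with $A$ responses, normalized so that $r^\star(x,0)=0$ and $|r^\star|\le1$. Each instance comes with an arbitrary set $\mathcal P$ of covered policies, which contains the policy that always plays 0. We compare two kinds of procedure, both with access to offline data.

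- An *$\varepsilon$-aligner* can query a cost function $c$ with values in $[-1,1]$, such as a length penalty. It returns $\widehat\pi$ such that $\mathbb E\,\mathbb E_{\widehat\pi}[r^\star-c]\ge\mathbb E_{\pi'}[r^\star-c]-\varepsilon$ for all $\pi'\in\mathcal P$.
- An *$\varepsilon$-critic* can query a policy $\pi$. It returns $\widehat f$ with values in $[-1,1]$ such that $\mathbb E\,\mathbb E_\pi[\widehat f-r^\star]\le\varepsilon$, and $\mathbb E\,\mathbb E_{\pi'}[r^\star-\widehat f]\le\varepsilon$ for all $\pi'\in\mathcal P$.

The outer expectation is over the data and internal randomness. In both cases the output is a program. On a prompt $x$, it reads $x$ and the values of $c$ or $\pi$ at $x$, and returns $A$ numbers. The function $\widehat f$ need not belong to the reward class.

**Theorem 3 (The critic is necessary and sufficient).** *Let $\varepsilon\in(0,1)$.*

*(a) A $3\varepsilon$-aligner can be built from $O(\log A/\varepsilon^2)$ calls to an $\varepsilon$-critic.*

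*(b) An $\varepsilon$-critic can be built from $O(A/\varepsilon^4)$ calls to an $(\varepsilon^2/8)$-aligner.*

*Both constructions preserve polynomial sample size, training time and evaluation time.*

Part (a) is the known actor-critic argument. The new direction is (b).

**Proof sketch.** For the lower bounds, the parameter $\theta$ is a fractional labeling of a label cover instance. The data reveals only that the weights at each vertex sum to one. We construct a random nonnegative linear function $X(\theta)$ whose mean is one for every such labeling. For a satisfying labeling, $X$ is almost always zero, and its mean comes from rare large values. If the instance is far from satisfiable, then for each fixed fractional labeling $X\ge1/2$ except with superpolynomially small probability.

Now place a concave bend of the link at or just below $X=1/2$. In the unsatisfiable case, each plausible reward almost never reaches the bend, so the response is covered. In the satisfiable case, some plausible reward makes the response bad. A learner with the guarantee must act differently in the two cases, although its data can be simulated without knowing which case holds. To make the covered policy optimal, we use two instances and two responses.

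For Theorem 3(b), we let the costs run online gradient descent against the aligner. The average cost is the critic. Full proofs are in Appendices B–D.

**Why improper algorithms do not escape.** There are known barriers to proving NP-hardness of improper supervised learning (Applebaum et al., 2008). Here the guarantee forces the learner to act on the *absence* of a harmful reward function, which is a coNP statement. No choice of policy representation removes this requirement. In particular, rewriting the critic as a log-ratio of policies cannot remove it. The proof is unchanged when the data reveals rewards instead of comparisons, so it also applies to ordinary offline contextual bandits.

**Scope.** These are worst-case results. They do not conflict with statistical guarantees that assume exact optimization, or with good empirical performance. Our algorithms enumerate the responses and use the default response, and we have not optimized their rates. In the middle row of Theorem 2 the covered comparator need not be optimal. We do not determine whether that row stays hard when only optimal comparators count.

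## 5 Conclusion

Efficient reward learning does not make provable offline alignment efficient. Alignment with response costs is equivalent to computing an on-average pessimistic critic. For monotone piecewise-linear neurons, and assuming NP ≠ RP, the on-average guarantee is tractable exactly when the link is convex. A polynomial-time method for more general rewards must therefore assume more, for example pointwise coverage, or bounded density ratios with known reference probabilities.

## References

Applebaum, Barak, Xiao (2008). On basing lower-bounds for learning on worst-case assumptions. FOCS.

Auer, Herbster, Warmuth (1995). Exponentially many local minima for single neurons. NeurIPS.

Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.

Cen et al. (2024). Value-incentivized preference optimization. arXiv:2405.19320.

Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*

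Chandrasekaran, Klivans, Kontonis, Stavropoulos, Vasilyan (2024). Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373.

Cheng, Xie, Jiang, Agarwal (2022). Adversarially trained actor critic for offline reinforcement learning. ICML.

Dinur, Steurer (2014). Analytical approach to parallel repetition. arXiv:1305.1979.

Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.

Golowich, Moitra, Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.

Grötschel, Lovász, Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. Combinatorica.

Guruswami, Raghavendra (2009). Hardness of learning halfspaces with noise. SIAM J. Comput.

Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.

Ji, Kulkarni, Wang, Xie (2024). Self-play with adversarial critic: Provable and scalable offline alignment for language models. arXiv preprint.

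Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? ICML.

Kakade, Kalai, Kanade, Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS.

Kalai, Kanade (2021). Efficient learning with arbitrary covariate shift. ALT.

Klivans, Patel, Stavropoulos, Vasilyan (2026). Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.

Li, Zhang, Jiang (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

Liu et al. (2024). Provably mitigating overoptimization in RLHF. arXiv:2405.16436.

Moshkovitz, Raz (2010). Two-query PCP with subconstant error. JACM.

Qin, Zhang (2026). Taming the monster every context. arXiv:2602.09456.

Selman (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Math. Systems Theory.

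Xie, Cheng, Jiang, Mineiro, Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.

Zanette, Wainwright, Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS.

Zhan, Uehara, Kallus, Lee, Sun (2024). Provable offline preference-based reinforcement learning. ICLR.

Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

Zhu, Jordan, Jiao (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML.

Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# Appendix

## A Supporting Lemmas

A *projection game* $G$ is an explicitly listed distribution over triples $(u,v,\varphi)$. Here $u$ is a left vertex, $v$ is a right vertex, and $\varphi:\Sigma\to\Sigma$ is a map on a finite alphabet. The value $\mathrm{val}(G)$ is the maximum, over labelings of the vertices, of the probability that $\varphi$ maps the label of $u$ to the label of $v$.

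**Lemma 1** (Dinur and Steurer, 2014, Corollary 1.4 and its proof, building on Moshkovitz and Raz, 2010). *There is a polynomial-time map from 3CNF formulas of large length $m$ to projection games. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\lceil\log_2m\rceil^{-3}$.*

The cited result allows any fixed power of the logarithm, and permits partial maps $\varphi$. To make the maps total, split each triple into $m$ equally likely copies, and let copy $i$ send the labels on which $\varphi$ is undefined to a new symbol $\bot_i$. This raises the value by at most $1/m$.

**Lemma 2** (Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006). *With suitably tuned step sizes, the following hold over $T$ rounds.*

*(a) Projected subgradient descent on convex losses with subgradients of norm at most $\Lambda$ has average regret at most $D\Lambda/\sqrt T$ against every feasible point within distance $D$ of its start.*

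*(b) Exponential weights on $A$ experts with gains in $[-R,R]$ has average regret at most $R\sqrt{2\log A/T}$.*

**Lemma 3.** *Let $X$ be the average of $L$ i.i.d. nonnegative variables with second moment at most $s$. Then $\mathbb P(X\le\mathbb EX-t)\le\exp(-Lt^2/(2s))$ for all $t>0$.*

*Proof.* Use $e^{-u}\le1-u+u^2/2$ for $u\ge0$ in Chernoff's bound for the sum, with parameter $t/s$. ∎

**Lemma 4.** *Let $\bar{\mathcal E}(\theta)=\mathbb E\,\mathcal E_i(\theta)$. For every link,*
$$\bar{\mathcal E}(\theta)-\bar{\mathcal E}(\theta^\star)\ge\|\Delta_\theta\|^2/\kappa^2,\qquad
\mathbb E\sup_{\theta\in\Theta}|\mathcal E_{\mathcal D}(\theta)-\bar{\mathcal E}(\theta)|\le4B\sqrt{d/n}.$$

*Proof.* Given $x$, $y$ and $y'=0$, the mean of $o$ is $\mu_x(t_{\theta^\star})$. The function $\mu_x$ is nondecreasing and $\frac14$-Lipschitz. The conditional excess loss is therefore
$$\int_{t_{\theta^\star}}^{t_\theta}\big(\mu_x(t)-\mu_x(t_{\theta^\star})\big)dt\ \ge\ 2\big(\mu_x(t_\theta)-\mu_x(t_{\theta^\star})\big)^2\ \ge\ 2\Delta_\theta^2/\kappa^2 .$$
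The first claim follows because $\mathbb P(y'=0\mid x,y)\ge1/2$.

Each $\mathcal E_i$ is a 1-Lipschitz function of $\langle\theta,\phi(x_i,y_i)\rangle$ that vanishes at zero. Symmetrization and contraction bound the expected supremum by $4\sqrt d\,\mathbb E\|\frac1n\sum_i\zeta_i\phi(x_i,y_i)\|_2$, where the $\zeta_i$ are independent signs. This is at most $4B\sqrt{d/n}$. ∎

In particular, minimizing $\mathcal E_{\mathcal D}$ learns the reward in the norm $\|\cdot\|$ in polynomial time.

## B Proof of Theorem 1

Throughout, $m$ is large and
$$k=\lceil\log_2m\rceil,\qquad p=k^{-3},\qquad L=200k^2,\qquad \xi=2^{-k^2}.$$
Thus $pL\to0$ and $\xi\cdot\mathrm{poly}(m)\to0$.

**A random linear function.** Let $G$ be a projection game with left vertex set $U$. For $\theta\in[0,1]^{U\times\Sigma}$, define
$$z_u(\theta)=\sum_a\theta_{u,a}-1,\qquad w_{v,a'}(\theta)=\mathbb E\Big[\sum_{a:\,\varphi(a)=a'}\theta_{u,a}\ \Big|\ v\Big].$$
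We say that $\theta$ *encodes* a labeling if $\theta_{u,a}$ is the indicator that $u$ has label $a$.

Draw right vertices $v_1,\dots,v_L$ independently from their marginal distribution. Independently draw sets $S_1,\dots,S_L\subseteq\Sigma$, including each symbol independently with probability $p$. Put
$$X^{(l)}(\theta)=\frac1p\sum_{a'\in S_l}w_{v_l,a'}(\theta),\qquad X(\theta)=\frac1L\sum_{l=1}^LX^{(l)}(\theta).$$
The function $X$ is linear in $\theta$. Its coefficients are nonnegative, sum to at most $|\Sigma|/p$, and can be sampled in polynomial time.

**The instance.** Take two formulas of length $m$. Let $G_1,G_2$ be their games from Lemma 1, with disjoint vertex sets. The parameter has a coordinate $\theta_{u,a}$ for each left vertex and label of either game, and two more coordinates $\tau_1,\tau_2$. Let $d$ be the total number of coordinates. Let $z(\theta)=\max_u|z_u(\theta)|$, with the maximum over both games.

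A prompt consists of independent draws of the functions $X_1,X_2$ for the two games, uniform signs $\zeta_u$, and a uniform coordinate $I\in\{1,\dots,d\}$. The responses are as follows.

| Response | Score $t_\theta$ | $\pi_{\rm ref}$ |
|---|---|---|
| $0$ (default) | $0$ | $1/2$ |
| $j\in\{1,2\}$ | $4L\big(X_j(\theta)-\frac14+\frac dp\tau_j\big)$ | $\xi$ each |
| $3$ (check) | $4\sum_u\zeta_uz_u(\theta)$ | $1/2-3\xi$ |
| $4$ (probe) | $-\theta_I$ | $\xi$ |

All scores are affine in $\theta$. The quantities $d$, $B$ and the prompt length are polynomial in $m$.

Suppose that formula $j$ is unsatisfiable and the other formula $j'$ is satisfiable. Let $\theta^\star$ encode a satisfying labeling of $G_{j'}$ and an arbitrary labeling of $G_j$, with $\tau_j=1$ and $\tau_{j'}=0$. The true rewards then have the following properties.

- Responses 0 and 3 have reward 0, and response 4 has reward at most 0.
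- Response $j$ always has the largest score, because $X_{j'}(\theta^\star)\le1/p$. This score is at least $L$, so its reward is $1-o(1)$.
- Response $j'$ has score $-L$ except with probability $pL$, by Lemma 5(c) below.

So the policy $\pi^\star$ that always plays $j$ is optimal, $J(\pi^\star)=1-o(1)$, and $J(\pi_{\rm ref})=o(1)$. Lemma 6 below gives $\mathfrak C_{\rm ms}(\pi^\star)\le8$, and (1) gives $\mathfrak C(\pi^\star)\le9$. The instance thus meets the conditions of the theorem.

**The reduction.** Suppose that an algorithm as in the theorem exists. Let $P_y$ be the probability that it returns $y$, over its data, its randomness and the test prompt. The list of rewards gives
$$\mathbb EJ(\widehat\pi)\le P_j-P_{j'}+o(1).\tag{2}$$
Hence $P_j-P_{j'}\ge\gamma-o(1)$.

We can simulate the algorithm without knowing $j$ or $\theta^\star$. Sample prompts and responses from $\rho$ and $\pi_{\rm ref}$, and let each preference bit be a fair coin. This is the correct law whenever both responses lie in $\{0,3\}$. The simulated dataset is therefore within total variation distance $6n\xi=o(1)$ of the real one.

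With $O(\gamma^{-2}\log m)$ independent simulations, we find the sign of $P_1-P_2$ with error probability at most $1/(3m)$. This gives a randomized polynomial-time procedure that selects one of two formulas. Whenever exactly one is satisfiable, it selects that one with probability at least $1-1/(3m)$. We stop the algorithm at its time bound, so the procedure halts on all inputs.

Given a formula, set its first variable to 0 and to 1, pad both restrictions to length $m$, and keep the one selected. Repeat for each variable, and accept if the final assignment satisfies the original formula. If the current formula is satisfiable, then either both restrictions are satisfiable or exactly one is. So satisfiability is preserved through all steps with probability at least $2/3$. An unsatisfiable formula is never accepted. Thus 3SAT lies in RP. ∎

### B.1 Lemma 5 and Its Proof

**Lemma 5.** *Fix a game $G$ and a parameter $\theta$ with $|z_u(\theta)|\le z$ for all $u$.*

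*(a) $|\mathbb EX(\theta)-1|\le z$.*

*(b) Suppose $\mathrm{val}(G)\le p$. If $z\le1/4$, then $\mathbb P(X(\theta)<1/2)\le\xi^2$. If $z=0$, then also $\mathbb E|X(\theta)-1|\le L^{-1/2}$.*

*(c) If $\theta$ encodes a labeling of value 1, then $\mathbb P(X(\theta)\ne0)\le pL$.*

*Proof.* Given $v_l=v$, the mean of $X^{(l)}$ is $\sum_{a'}w_{v,a'}=1+\mathbb E[z_u\mid v]$. This proves (a).

For (b), note that each vector $(\theta_{u,a}/(1+z))_a$ is dominated coordinatewise by a probability distribution on $\Sigma$. Label $u$ at random from that distribution, and label $v$ by a maximizer of $w_{v,\cdot}$. The expected value of this labeling is at least $\mathbb E_v\max_{a'}w_{v,a'}/(1+z)$. Hence
$$\mathbb E_v\max_{a'}w_{v,a'}\le(1+z)\,\mathrm{val}(G).$$
Since $\sum_{a'}w_{v,a'}\le1+z$, it follows that
$$\mathbb E\big(X^{(l)}\big)^2=\mathbb E_v\Big[\Big(\sum_{a'}w_{v,a'}\Big)^2+\frac{1-p}{p}\sum_{a'}w_{v,a'}^2\Big]\le(1+z)^2\Big(1+\frac{\mathrm{val}(G)}p\Big)\le2(1+z)^2 .$$
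If $z\le1/4$, the mean is at least $3/4$ and the second moment is at most $25/8$. Lemma 3 then gives $\mathbb P(X<1/2)\le e^{-L/100}\le\xi^2$. If $z=0$, each $X^{(l)}$ has mean 1 and variance at most 1, which gives the second claim.

For (c), the vector $w_{v,\cdot}$ is the indicator of the label of $v$. So $X=0$ unless some $S_l$ contains the label of $v_l$. A union bound finishes the proof. ∎

### B.2 Lemma 6 and Its Proof

We include a third link for use in Appendix C.

**Lemma 6.** *In the instance above, $\mathfrak C_{\rm ms}(\pi^\star)\le8$ for $g\in\{\mathrm{clip},\tanh\}$, and $\mathfrak C_{\rm ms}(\pi^\star)\le4(L+1)$ for $g(t)=\min\{t,1\}$.*

*Proof.* All three links satisfy $g(0)=0$, and $|g(t)|\ge3/4$ for $|t|\ge1$. Their slope is at least $1/3$ on $[-1,0]$ and at most $\xi$ on $[L,\infty)$. Fix $\theta\in\Theta$ and write $\Delta=\Delta_\theta$.

*Case $z(\theta)>1/4$.* Condition on all signs except the one at a vertex attaining $z(\theta)$. For at least one value of the remaining sign, $|\sum_u\zeta_uz_u|\ge z(\theta)$. So $|\Delta(x,3)|\ge3/4$ with probability at least $1/2$. The check has reference probability at least $1/4$, and hence
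$$\|\Delta\|^2\ge\tfrac14\cdot\tfrac12\cdot\tfrac9{16}>\tfrac1{16}.$$
For the two bounded links, $|\Delta(x,j)|\le2$. For the third, $|\Delta(x,j)|\le L+1$, because the score of response $j$ is always at least $-L$. Both claimed bounds follow in this case.

*Case $z(\theta)\le1/4$.* Let $D=\|\theta-\theta^\star\|_\infty$. The probe gives $\|\Delta\|^2\ge\xi D^2/(9d)$.

The scores of response $j$ under $\theta$ and $\theta^\star$ differ by at most $BD$. By Lemma 5(b), both scores are at least $L$ except with probability $\xi^2$. When both are at least $L$, we have $|\Delta(x,j)|\le\xi BD$. Therefore, for large $m$,
$$\mathbb E_{\pi^\star}\Delta^2\le2\xi^2B^2D^2\le18\,\xi dB^2\|\Delta\|^2\le\|\Delta\|^2 .\qquad∎$$

## C Proof of Theorem 2

By the ordering of the coefficients and (1), it suffices to prove five statements:

1. $\mathfrak C_{\rm av}$ is tractable for convex links.
2. $\mathfrak C_{\rm pt}$ is tractable for all links.
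3. $\mathfrak C_{\rm ms}$ is tractable for links without a plateau.
4. $\mathfrak C_{\rm ms}$ is NP-hard for links with a plateau, even against optimal policies.
5. $\mathfrak C_{\rm av}$ is NP-hard for links that are not convex.

We assume throughout that $\varepsilon\le1\le C$.

### C.1 Convex Links

Run Algorithm 1. The critic's losses are convex, with subgradients of norm at most $(1+\lambda)B$. The pair $(\theta_i,\pi_i)$ is independent of the $i$th data point. Apply Lemma 2(a) against $\theta^\star$, take expectations, and use Lemma 4:
$$\frac1n\sum_i\mathbb E\Big[-\mathbb E_{\pi_i}\Delta_{\theta_i}+\frac{\lambda}{\kappa^2}\|\Delta_{\theta_i}\|^2\Big]\le(1+\lambda)B\sqrt{d/n}.\tag{3}$$
For a policy $\pi$ with $\mathfrak C_{\rm av}(\pi)\le C$, write
$$J(\pi)-J(\pi_i)=\mathbb E_\pi\Delta_{\theta_i}+\big(\mathbb E_\pi f_{\theta_i}-\mathbb E_{\pi_i}f_{\theta_i}\big)-\mathbb E_{\pi_i}\Delta_{\theta_i}.$$
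The first term is at most
$$C\|\Delta_{\theta_i}\|\le\frac{\lambda}{\kappa^2}\|\Delta_{\theta_i}\|^2+\frac{\kappa^2C^2}{4\lambda}.$$
Lemma 2(b), applied at each prompt, bounds the average of the second term. Together with (3), this gives
$$J(\pi)-\mathbb EJ(\widehat\pi)\le\frac{\kappa^2C^2}{4\lambda}+(1+\lambda)B\sqrt{\frac dn}+R\sqrt{\frac{2\log A}{n}}.$$
With $\lambda=n^{1/4}$, the right side is at most $\varepsilon$ for polynomial $n$. ∎

### C.2 Pointwise Coverage

For $\omega>0$, define
$$V_\omega=\{\theta\in\Theta:\|\Delta_\theta\|\le\omega\},\qquad W_\omega(x,y)=\sup_{\theta\in V_\omega}\Delta_\theta(x,y)\ge0 .$$
We show that Algorithm 2, with resources polynomial also in $1/\omega$, satisfies
$$J(\pi)-\mathbb EJ(\widehat\pi)\le\mathbb E_\pi W_\omega+\varepsilon/3\quad\text{for every }\pi.\tag{4}$$

Set $\lambda=\max\{18/\varepsilon,\ \kappa^2(B+3)/\omega^2\}$. By Lemma 4 and Markov's inequality, a polynomial $n$ ensures that $\sup_\theta|\mathcal E_{\mathcal D}-\bar{\mathcal E}|\le\lambda^{-2}$ except with probability $\varepsilon/(12R)$. On this event, each $\theta=\theta_{x,y}$ satisfies
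$$t_\theta(x,y)-t_{\theta^\star}(x,y)+\lambda\|\Delta_\theta\|^2/\kappa^2\le3/\lambda .$$
The two scores differ by at most $B$, so $\theta\in V_\omega$. The same inequality gives $t_\theta\le t_{\theta^\star}+3/\lambda$. Hence, at every $(x,y)$,
$$r^\star-W_\omega\le f_{\theta_{x,y}}\le r^\star+\varepsilon/6 .$$
Maximizing the middle expression loses at most $\mathbb E_\pi W_\omega+\varepsilon/6$ against $\pi$. The failure event contributes at most $\varepsilon/6$. This proves (4). Each minimization takes polynomial time by the subgradient method.

Finally, $\mathbb E_\pi W_\omega\le\omega\,\mathfrak C_{\rm pt}(\pi)$. Taking $\omega=\varepsilon/(3C)$ proves tractability. ∎

### C.3 Links without a Plateau

Constant links are trivial. Otherwise, there are $t_0\in[-\infty,\infty)$ and $s>0$ such that $g$ is constant to the left of $t_0$ and has slope at least $s$ to its right.

The set $V_\omega-\theta^\star$ is compact. Choose from it a basis $\theta^{(1)}-\theta^\star,\dots,\theta^{(d')}-\theta^\star$ of its span with maximum volume, where $d'\le d$. By Cramer's rule, every element of the set is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008), and we use it only in the analysis.

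If $t_{\theta^\star}(x,y)\le t_0+\varepsilon/3$, then $r^\star(x,y)\le\inf g+\varepsilon/3$, so $W_\omega(x,y)\le\varepsilon/3$.

At every other pair $(x,y)$, each $\theta\in\Theta$ satisfies
$$|\Delta_\theta|\ge s\min\{|t_\theta-t_{\theta^\star}|,\varepsilon/3\}\ge\frac{s\varepsilon}{3B}|t_\theta-t_{\theta^\star}|.$$
At these pairs, therefore,
$$W_\omega\le\sum_i|t_{\theta^{(i)}}-t_{\theta^\star}|\le\frac{3B}{s\varepsilon}\sum_i|\Delta_{\theta^{(i)}}|.$$
If $\mathfrak C_{\rm ms}(\pi)\le C$, then $\mathbb E_\pi|\Delta_{\theta^{(i)}}|\le C\omega$ for each $i$. Thus
$$\mathbb E_\pi W_\omega\le\frac\varepsilon3+\frac{3BdC\omega}{s\varepsilon}.$$
Take $\omega=s\varepsilon^2/(9BdC)$ and apply (4). ∎

### C.4 Links with a Plateau

Choose rational $t_0$ and $h,s>0$ such that $g$ has slope $s$ on $[t_0-h,t_0]$ and is constant on $[t_0,t_0+h]$. Take the instance of Appendix B, whose scores lie in $[-B,B]$. Let $\nu=h/(B+1)$, and replace every score $t$ by $t_0+\nu(t-1)$. The new reward is
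$$g(t_0)-s\nu+s\nu\min\{t,1\}.$$
It is bounded by a constant that depends only on $g$.

A positive affine change of all rewards preserves optimality and the coverage coefficients. So Lemma 6 gives $\mathfrak C_{\rm ms}(\pi^\star)\le4(L+1)$ for the optimal policy $\pi^\star$.

Run a purported algorithm with $C=4(L+1)$ and $\varepsilon=s\nu/2$. Its running time is polynomial in $m$. Measured with the reward $\min\{t,1\}$, its expected value is at least $1/2$. Inequality (2) also holds for this reward, so $P_j-P_{j'}\ge1/2-o(1)$. The default and the check still have equal true rewards. The simulation and self-reduction of Appendix B therefore apply unchanged, and NP = RP. ∎

### C.5 Links That Are Not Convex

**The instance.** There is a breakpoint $t_0$ whose left slope $s_-$ exceeds its right slope $s_+\ge0$. Choose a rational $h>0$ such that $g$ is affine on $[t_0-2h,t_0]$ and on $[t_0,t_0+h]$. With $\delta=(s_--s_+)/4$, we have
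$$g(t_0+t)=g(t_0)+s_+t+4\delta\min\{t,0\}\qquad(-2h\le t\le h).\tag{5}$$

Take one formula and its game $G$. Use the notation of Appendix B, with $d=|U||\Sigma|$ and $\nu=hp/d$. There are three responses.

| Response | Score $t_\theta$ | $\pi_{\rm ref}$ |
|---|---|---|
| $0$ (default) | a constant giving reward $r_0=g(t_0)+\nu(s_+/2-\delta)$ | $1/2$ |
| $1$ | $t_0+\nu(X(\theta)-\frac12)$ | $\xi$ |
| $2$ (check) | $t_0-h+\nu\sum_u\zeta_uz_u(\theta)$ | $1/2-\xi$ |

By (5), the default score can be chosen rational and within $\nu/2$ of $t_0$. For every $\theta$ we have $0\le X\le d/p$ and $\sum_u|z_u|\le d$. So the score of response 1 stays within $h$ of $t_0$, and the score of the check stays in $[t_0-2h,t_0]$. In particular, $R$ depends only on $g$.

Let $\theta^\star$ encode a satisfying labeling if one exists, and an arbitrary labeling otherwise. The true reward of the check is the known constant $g(t_0-h)\le r_0$. As before, the data can be simulated to within total variation distance $2n\xi$ without knowing $\theta^\star$.

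Let $\pi^{(y)}$ be the policy that always plays $y$. In both cases $\mathfrak C_{\rm av}(\pi^{(0)})=0$.

**Coverage.** We claim that $\mathfrak C_{\rm av}(\pi^{(1)})\le18/s_-$ when the formula is unsatisfiable. Fix $\theta$, and write $z=z(\theta)$ and $\Delta=\Delta_\theta$. The check gives
$$\|\Delta\|^2\ge\tfrac14s_-^2\nu^2\sum_uz_u(\theta)^2,\qquad\text{so}\qquad\nu z\le2\|\Delta\|/s_- .$$

If $z>1/4$, then nonnegativity of $X$ and Lemma 5(a) give
$$\mathbb E|\Delta(x,1)|\le\nu\,\mathbb E[X(\theta)+X(\theta^\star)]\le\nu(2+z)\le9\nu z\le18\|\Delta\|/s_- .$$

If $z\le1/4$, use (5) to split $\Delta(x,1)$ into a linear part and a part arising from $\min\{t,0\}$. By Lemma 5(a), the mean of the linear part has absolute value at most $\nu z$.

Both terms in (5) are nondecreasing in $t$, so the two parts never have opposite signs. The second part is therefore at most $|\Delta(x,1)|$ in absolute value. It vanishes unless $X(\theta)<1/2$ or $X(\theta^\star)<1/2$. By Lemma 5(b), this event has probability at most $2\xi^2\le\xi$. By Cauchy–Schwarz, the mean absolute value of the second part is at most
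$$\big(\xi\,\mathbb E\Delta(x,1)^2\big)^{1/2}\le\|\Delta\|.$$
The total is at most $3\|\Delta\|/s_-$, which proves the claim.

**The reduction.** Run a purported algorithm with $C=18/s_-$ and $\varepsilon=\nu\delta^2/4$. Let $q(x)$ be its probability of returning response 1 on prompt $x$, averaged over its data and randomness. Let $Q=\mathbb E q$ and $X=X(\theta^\star)$. Define
$$Y=\frac{r^\star(x,1)-r_0}{\nu}=s_+(X-1)+\delta-4\delta\max\{\tfrac12-X,0\}.$$
The check is no better than the default, so $\mathbb EJ(\widehat\pi)\le r_0+\nu\,\mathbb E[qY]$.

*Unsatisfiable case.* The guarantee against $\pi^{(1)}$ gives $\mathbb E[(1-q)Y]\le\delta^2/4$. Lemma 5(b) gives $\mathbb E|Y-\delta|=o(1)$. Hence
$$1-Q\le\delta/4+o(1).$$

*Satisfiable case.* The guarantee against $\pi^{(0)}$ gives $\mathbb E[qY]\ge-\delta^2/4$. On every prompt,
$$Y\le s_+X-(s_++\delta)+2\delta\,\mathbf 1[X\ne0].$$
We have $\mathbb E[qX]\le\mathbb EX=1$ and $s_++\delta\le1$. Using Lemma 5(c), we obtain
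$$\mathbb E[qY]\le s_+-(s_++\delta)Q+o(1)=(s_++\delta)(1-Q)-\delta+o(1)\le(1-Q)-\delta+o(1).$$
Hence
$$1-Q\ge3\delta/4-o(1).$$

The two cases differ by a constant. A constant number of simulations thus decides satisfiability with error probability at most $1/3$. So NP ⊆ BPP, which implies NP = RP by self-reducibility. ∎

## D Proof of Theorem 3

Every call uses fresh data, so its guarantee holds conditionally on the earlier calls.

**(a)** Given a cost $c$, let $\pi_i(y\mid x)\propto\exp\big(\sum_{j<i}(f_j-c)(x,y)/\eta\big)$, and let $f_i$ be the critic's output on $\pi_i$. For $\pi'\in\mathcal P$,
$$\mathbb E_{\pi'}[r^\star-c]-\mathbb E_{\pi_i}[r^\star-c]=\mathbb E_{\pi'}[r^\star-f_i]+\big(\mathbb E_{\pi'}[f_i-c]-\mathbb E_{\pi_i}[f_i-c]\big)+\mathbb E_{\pi_i}[f_i-r^\star].$$
The first and last terms each have expectation at most $\varepsilon$. By Lemma 2(b), the middle term averages to at most $\varepsilon$ over $T=\lceil8\log A/\varepsilon^2\rceil$ rounds. Return the uniform mixture of the $\pi_i$.

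**(b)** Given a policy $\pi$, put
$$\alpha=\varepsilon/4,\qquad\varepsilon'=\varepsilon^2/8,\qquad T=\lceil4A/\varepsilon'^2\rceil .$$
Start from $f_1=0$. In round $i$, call the $\varepsilon'$-aligner with cost $f_i$ to obtain $\widehat\pi_i$. At each prompt $x$, define $f_{i+1}(x,\cdot)$ by one projected gradient step on the set $\{0\}\times[-1,1]^{A-1}$, with gradient $\alpha\pi(\cdot\mid x)-\widehat\pi_i(\cdot\mid x)$. Return $\widehat f=\frac1T\sum_if_i$.

Define
$$S=\mathbb E\,\mathbb E_\pi[\widehat f-r^\star],\qquad M=\frac1T\sum_i\mathbb E\,\mathbb E_{\widehat\pi_i}[r^\star-f_i].$$
The gradients have norm at most 2, and $r^\star(x,\cdot)$ is feasible with norm at most $\sqrt A$. Apply Lemma 2(a) at each prompt and take expectations:
$$\alpha S+M\le2\sqrt{A/T}\le\varepsilon'.\tag{6}$$

The policy that always plays 0 is covered, and it has value zero under each $r^\star-f_i$. So the aligner's guarantee gives $M\ge-\varepsilon'$. By (6),
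$$S\le2\varepsilon'/\alpha=\varepsilon .$$
This is the first requirement on the critic.

Since $S\ge-2$, inequality (6) also gives $M\le\varepsilon'+2\alpha$. For any $\pi'\in\mathcal P$, averaging the aligner's guarantee over the rounds yields
$$\mathbb E\,\mathbb E_{\pi'}[r^\star-\widehat f]\le M+\varepsilon'\le2\varepsilon'+2\alpha\le\varepsilon .$$
This is the second requirement.

In both constructions, the values of all iterates at a prompt can be computed in order, running each stored program once. Each query during training, and each evaluation of the final output, therefore takes polynomial time. ∎
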